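# Certifying Optimality in Stochastic PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to check that a proposed $k$-dimensional subspace is optimal for PCA on an unknown bounded distribution. Finding an $\epsilon$-suboptimal subspace takes order $k/\epsilon^2$ samples. We show that telling an optimal subspace from an $\epsilon$-suboptimal one takes order $\frac{k}{\epsilon\log k}+\frac{k}{\epsilon^2\log^3k}$ samples, in any ambient dimension, for $\epsilon\ge e^{-k^{1/4}}$. We also determine, up to constants, the extra cost of accepting nearly optimal subspaces. The upper bounds come from a one-pass estimate of the duality gap of the convex relaxation solved by Matrix Stochastic Gradient.

## 1 Introduction

Principal Component Analysis (PCA) seeks a $k$-dimensional subspace that captures as much variance as possible. Arora, Cotter and Srebro (2013) treat it as a stochastic optimization problem, in which a subspace is judged on the population. Their Matrix Stochastic Gradient (MSG) algorithm finds an $\epsilon$-suboptimal subspace from $O(k/\epsilon^2)$ samples. Their faster variant, capped MSG, comes with a check in place of a rate: if it converges to a rank-deficient point, then that point is globally optimal.

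This check concerns the limit of the algorithm, and no sample size is attached to it. In this paper we ask what checking costs. Given a candidate solution, produced by any method, how many fresh samples are needed to certify it? A validation set reveals the candidate's value, but not whether another subspace does better.

The usual certificates in stochastic programming solve the problem again on new data, or accumulate bounds along a stochastic approximation run (Mak et al., 1999; Lan et al., 2012). For PCA, solving again certifies to accuracy $\epsilon$ with order $k/\epsilon^2$ samples. We show that checking is cheaper, and find its cost up to constant factors:

| Task | Order of the sample complexity |
|---|---|
| Find an $\epsilon$-suboptimal solution (known) | $k/\epsilon^2$ |
| Distinguish suboptimality $\le c\epsilon$ from $\ge\epsilon$ | $k/(\epsilon^2\log k)$ |
| Distinguish suboptimality $0$ from $\ge\epsilon$ | $k/(\epsilon\log k)+k/(\epsilon^2\log^3k)$ |

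Theorem 2 gives the whole trade-off between the last two rows. Together they show that estimating the optimal value and subtracting the candidate's value is not the best way to check. That approach solves the problem in the second row, and so can waste a factor of $\log^2k$.

Whether verifying can be cheaper than learning was asked in general by Goldwasser et al. (2021). For discrete distributions, a single logarithmic saving is familiar from the estimation of symmetric properties (Valiant and Valiant, 2011; Wu and Yang, 2016, 2019; Jiao et al., 2018), and we borrow polynomial approximation and moment matching from that literature. Canonne et al. (2022) study the price of tolerance in identity testing, where it is polynomial. Here it turns out to be logarithmic.

The closest lower bounds concern one-sided hypotheses. Aliakbarpour et al. (2019) prove an $\Omega(k/\log k)$ bound for testing that $k$ probabilities all exceed a threshold. Juditsky and Nemirovski (2002) and Blanchard et al. (2018) use moment matching for positivity testing in Gaussian noise, and a factor $\log^{3/2}$ appears in the latter's lower bound on the separation distance. To our knowledge, our matching bounds are new even for discrete distributions.

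For a general distribution the eigenvectors are unknown, so there are no symbols to count. Kong and Valiant (2017) and Koltchinskii (2024) estimate spectral quantities for linear images of independent coordinates and for Gaussian data, respectively. We need no such structure, because we run the stochastic power method with a complex step size. The Taylor coefficients of the trace of the resulting product are Kong and Valiant's sums over increasing cycles. Boundedness of such products at complex step sizes was used, for a regret analysis, by Buzaglo et al. (2026).

## 2 Problem Setup

Let $\mathcal D$ be a distribution on $\mathbb R^d$ with $\|x\|\le1$ almost surely. This is stronger than the fourth-moment condition of Arora et al. Let $\Sigma=\mathbb E[xx^\top]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The convex relaxation of PCA is

$$\text{maximize } \operatorname{tr}M\Sigma\quad\text{subject to}\quad 0\preceq M\preceq I,\ \ \operatorname{tr}M=k. \tag{2.1}$$

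We are given a feasible $M$, such as a rank-$k$ projection or an MSG iterate, and i.i.d. samples from $\mathcal D$ that are independent of $M$. The suboptimality of $M$ is

$$\operatorname{sub}(M)=\sum_{i\le k}\lambda_i-\operatorname{tr}M\Sigma\in[0,1].$$

An *$(\epsilon_0,\epsilon)$-test* accepts with probability at least $2/3$ if $\operatorname{sub}(M)\le\epsilon_0$, and rejects with probability at least $2/3$ if $\operatorname{sub}(M)\ge\epsilon$. Let $T^*(k,\epsilon_0,\epsilon)$ be the least sample size for which such a test exists for every $d$ and $M$.

For comparison, finding a solution needs $\Omega(k/\epsilon^2)$ samples by a standard argument. Give $k$ pairs of basis vectors the probabilities $(1\pm8\epsilon)/2k$, with unknown signs. Flipping one sign changes the law of $T$ samples by $O(T\epsilon^2/k)$ in Kullback–Leibler divergence, and Assouad's lemma applies.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $\asymp$ means equality up to such constants, and $k$ exceeds an absolute constant. We write $\|\cdot\|_*$ for the trace norm and $\mathcal T_b$ for the Chebyshev polynomial of degree $b$. Scalar functions act on symmetric matrices through their eigenvalues.

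## 3 Estimating the Duality Gap

We start from the standard dual of Problem 2.1 (Overton and Womersley, 1993). The dual variable $\mu$ is the multiplier of the trace constraint, like the shift in the MSG projection.

**Lemma 3.1.** *For $\mu\ge0$ let*
$$\operatorname{gap}(\mu)=\operatorname{tr}M(\mu I-\Sigma)_++\operatorname{tr}(I-M)(\Sigma-\mu I)_+ .$$
*Then $\operatorname{gap}(\mu)\ge\operatorname{sub}(M)$, with equality at $\mu=\lambda_k\le1/k$.*

*Proof.* Since $(\mu-\lambda)_+-(\lambda-\mu)_+=\mu-\lambda$, the gap equals $k\mu+\sum_i(\lambda_i-\mu)_+-\operatorname{tr}M\Sigma$. The first two terms sum to at least $\sum_{i\le k}\lambda_i$, with equality at $\mu=\lambda_k$. ∎

Both terms of the gap are nonnegative, and both vanish at an optimum. We may therefore replace each hinge function by a majorant that is far too large where the hinge is positive, provided that it is very small where the hinge is zero. This freedom is the source of the extra factor $\log^2k$.

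### 3.1 Counting without a basis

Draw $N\sim\operatorname{Poi}(n)$ samples, and put $\Theta=n\Sigma$. Consider the unnormalized stochastic power method with step size $z-1$:

$$U(z)=\big(I+(z-1)x_Nx_N^\top\big)\cdots\big(I+(z-1)x_1x_1^\top\big)=\sum_{j\ge0}U_jz^j .$$

Define
$$H_m=\sum_j\min(j,m)\,U_j,\qquad h_m(\theta)=\mathbb E\min(\operatorname{Poi}(\theta),m).$$
Also set $H_\infty=\sum_tx_tx_t^\top$ and $h_\infty(\theta)=\theta$.

If the samples are standard basis vectors, then $U_j$ projects onto those seen exactly $j$ times. In general, $H_m$ behaves like a matrix of truncated counts taken in the unknown eigenbasis.

**Lemma 3.2.** *We have $\mathbb EH_m=h_m(\Theta)$. For finite $m$, $\|H_m\|\le2m$, and inserting one sample at any position changes $H_m$ by at most $\pi\log(em)$ in trace norm.*

*Proof.* By independence, $\mathbb EU(z)=e^{(z-1)\Theta}$. Hence $\mathbb EU_j=e^{-\Theta}\Theta^j/j!$, which gives the mean.

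Let $D_m(\phi)=\sum_{|j|<m}(m-|j|)e^{ij\phi}=\sin^2(m\phi/2)/\sin^2(\phi/2)$. Since $\sum_jU_j=I$,
$$H_m=mI-\sum_{j<m}(m-j)U_j=\frac1{2\pi}\int_{-\pi}^{\pi}D_m(\phi)\big(I-U(e^{i\phi})\big)\,d\phi .$$
For $|z|=1$, each factor of $U(z)$ is a normal matrix with eigenvalues $1$ and $1-\|x\|^2+z\|x\|^2$, and so is a contraction. This gives $\|H_m\|\le2m$. It also shows that an insertion changes $U(e^{i\phi})$ by at most $|e^{i\phi}-1|\le|\phi|$ in trace norm. Finally,
$$\frac1{2\pi}\int_{-\pi}^\pi\min(m^2,\pi^2/\phi^2)\,|\phi|\,d\phi=\pi\big(\tfrac12+\log m\big).\qquad∎$$

Linear combinations of the $h_m$ give a large class of functions. Fix an integer $L$. For a threshold $\nu>0$, put
$$m_\nu=\lceil\nu/L\rceil,\qquad \beta_\nu(\theta)=\Pr[\operatorname{Poi}(\theta/L)<m_\nu].$$

**Lemma 3.3.** *Let $Q$ be a polynomial of degree at most $L$ with $|Q|\le S$ on $[0,1]$, and let $J\ge8L(m_\nu+\log n)$ be an integer. There are coefficients $\alpha_1,\dots,\alpha_J,\alpha_\infty$ with $\sum_m|\alpha_m|\le3\cdot6^LS$ such that, for all $\theta\ge0$,*
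$$\Big|\int_0^\theta Q(\beta_\nu(s))\,ds-\sum_m\alpha_mh_m(\theta)\Big|\le3\cdot6^LS\,\frac\theta n .$$

*Proof.* The coefficients of $Q$ in the basis $\mathcal T_j(2y-1)$ are at most $2S$ in absolute value. The monomial coefficients of $\mathcal T_j(2y-1)$ have absolute sum $|\mathcal T_j(-3)|\le6^j$. So those of $Q$ have absolute sum at most $3\cdot6^LS$, and it suffices to represent each $Q(y)=y^j$ by a convex combination, with error $\theta/n$. For $j=0$, use $h_\infty$.

For $1\le j\le L$, throw balls uniformly into $L$ bins. Let $\tau$ be the first time at which one of the first $j$ bins holds $m_\nu$ balls. Poisson splitting gives
$$\frac d{d\theta}\,\mathbb E_\tau h_\tau(\theta)=\Pr[\operatorname{Poi}(\theta)<\tau]=\beta_\nu(\theta)^j .$$
Replacing $\tau$ by $\min(\tau,J)$ changes $\mathbb E_\tau h_\tau(\theta)$ by at most $\theta\Pr[\tau>J]$. By the Chernoff bound for the first bin, $\Pr[\tau>J]\le e^{-J/8L}\le1/n$. ∎

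### 3.2 Majorants of the hinge

Write $L=8a\ell$, for integers $a\ge1$ and $\ell\ge\ell_0$, where $\ell_0$ is an absolute constant. We first use a polynomial of degree about $4\ell$ to sharpen the step $\beta_\nu$. We then use one of degree about $2a$ to amplify one side of it.

**Lemma 3.4.** *Let $\nu>0$ and $w=a\sqrt{\nu/L}+a^2/L$. There is a random variable $Z>0$ such that:*

1. *$\Pr[Z>\theta]$ is a polynomial of degree at most $4\ell$ in $\beta_\nu(\theta)$;*
2. *$Z$ has density at most $C/w$ everywhere, and at least $c/w$ on $(\nu-cw,\nu+cw)\cap(0,\infty)$;*
3. *$\mathbb E(Z-\nu)^2\le Cw^2$.*

*Proof.* In Appendix A. ∎

**Lemma 3.5.** *For $\nu\ge1/L$ there are polynomials $Q^\pm$ of degree at most $L$, with $0\le Q^\pm\le e^{Ca}$ on $[0,1]$, such that*
$$f^-_\nu(\theta)=\int_\theta^\infty Q^-(\beta_\nu(s))\,ds,\qquad f^+_\nu(\theta)=\int_0^\theta Q^+(\beta_\nu(s))\,ds$$
*satisfy, for all $\theta\ge0$ and $0<\delta\le\nu$,*
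$$(\nu-\theta)_+\le f_\nu^-(\theta)\le e^{Ca}(\nu-\theta)_++C\Big(\frac1a\sqrt{\frac\nu L}+\frac1L\Big), \tag{3.1}$$
$$(\theta-\nu)_+\le f_\nu^+(\theta)\le e^{Ca}(\theta-\nu+\delta)_++\frac{C\theta}{La^2\delta}. \tag{3.2}$$

*Proof.* The polynomial $K_b(y)=\frac{\mathcal T_b(y)-1}{b^2(y-1)}$ has degree $b-1$. On $[0,1]$ it satisfies $0\le K_b(y)\le\min\{1,\frac2{b^2(1-y)}\}$. For $y\ge1$, convexity of $\mathcal T_b$ gives $1\le K_b(y)\le\mathcal T_b'(y)/b^2\le(2y)^{b-1}$.

Let $u(\theta)$ be $\Pr[Z>\theta]$ for the minus sign, and $\Pr[Z\le\theta]$ for the plus sign. Put $u_0=u(\nu)$. By Lemma 3.4 and $\nu\ge1/L$, in both cases $u_0\ge c\min(1,\nu/w)\ge c/a^2$. Define
$$b=\lceil au_0^{1/4}\rceil,\qquad q(\theta)=\frac{u(\theta)}{u_0}\,K_b\Big(\frac{u(\theta)}{u_0}\Big)^2 .$$
This is a polynomial $Q^\pm$ in $\beta_\nu(\theta)$, of degree at most $(2b-1)4\ell\le L$. It is at most $(2/u_0)^{2b-1}\le e^{Ca}$, because $u_0^{1/4}\log(2/u_0)\le C$ and $u_0\ge c/a^2$. Where $u\ge u_0$ we have $q\ge1$, which proves both lower bounds. Where $u<u_0$,
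$$q\le\min\Big\{1,\frac{4u}{a^4(u_0-u)^2}\Big\}. \tag{3.3}$$
At such a point $\theta$, put $t=|\theta-\nu|$. Lemma 3.4 and Chebyshev's inequality give $u_0-u\ge c\min(1,t/w)$ and $u\le\min(1,Cw^2/t^2)$. Hence $q\le\min\{1,Cw^2/(a^4t^2)\}$.

For the minus sign, integrating gives $\int_\nu^\infty q\le Cw/a^2$. This proves (3.1).

For the plus sign we also have $u\le C\nu/w$. If $t\le w$, then (3.3) gives $q\le C\min(w^2,\nu w)/(a^4t^2)$. The same bound holds if $t>w$, since then $w<\nu$. Considering $\nu\ge a^2/L$ and $\nu<a^2/L$ separately shows that $\min(w^2,\nu w)\le Ca^2\nu/L$. Thus, for $\theta\le\nu-\delta$,
$$f_\nu^+(\theta)\le\frac C{La^2}\int_0^\theta\frac{\nu\,ds}{(\nu-s)^2}=\frac{C\theta}{La^2(\nu-\theta)}\le\frac{C\theta}{La^2\delta}.$$
Beyond $\nu-\delta$, the bound $q\le e^{Ca}$ completes (3.2). ∎

### 3.3 The certificate

The certificate takes a sample budget $T$ and a slack $A$, with $A_0\le A\le k$ for an absolute constant $A_0$. Set
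$$n=T/2,\qquad a=\lfloor c_0\log A\rfloor,\qquad \ell=\lfloor c_1\log k/a\rfloor,\qquad L=8a\ell .$$
Choose $c_1$ so small that $6\cdot6^Le^{Ca}\le k^{1/20}$. Then choose $c_0$ so small that $\ell\ge\ell_0$ and $e^{Ca}\le A$, and take $A_0$ so large that $a\ge1$. Thus $L\asymp\log k$ and $a\asymp\log A$. Put
$$\delta=\frac1a\sqrt{\frac n{kL}}+\frac1L,\qquad J=\big\lceil8L(m_{n/k+2\delta}+\log n)\big\rceil,\qquad R=\lceil J/k^{1/10}\rceil .$$

For $\nu$ in the grid $\delta\mathbb Z\cap[0,n/k]$, with the convention $f_0^-=0$, let
$$G(\nu)=\operatorname{tr}Mf^-_\nu(\Theta)+\operatorname{tr}(I-M)f^+_{\nu+2\delta}(\Theta).$$
Note that $f_\nu^-(\theta)=f_\nu^-(0)-\int_0^\theta Q^-(\beta_\nu(s))\,ds$ and $\operatorname{tr}\Theta\le n$. By Lemma 3.3, $G(\nu)$ is therefore within $k^{1/20}$ of a known constant plus a known linear combination of the numbers
$$\operatorname{tr}Bh_m(\Theta),\qquad B\in\{M,I-M\},\quad m\in\{1,\dots,J,\infty\}. \tag{3.4}$$
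The coefficients of this combination have absolute sum at most $k^{1/20}$. Algorithm 1 substitutes estimates for these numbers, using the random trace estimator of Hutchinson (1989).

> **Algorithm 1.** `certify`$(M,T,A)$
>
> 1. Draw $N\sim\operatorname{Poi}(n)$. If $T<k/\log k$ or $N>T$, return $1$.
> 2. Draw a standard Gaussian $V\in\mathbb R^{d\times R}$. Set $Y_0=V$ and $Y_{-1}=Y_1=\dots=Y_{J-1}=0$.
> 3. For $t=1,\dots,N$: accumulate $\|x_t\|^2$ and $x_t^\top Mx_t$, and for $j=J-1,\dots,0$ set $Y_j\leftarrow Y_j+x_tx_t^\top(Y_{j-1}-Y_j)$.
> 4. Estimate (3.4) by $\frac1R\operatorname{tr}V^\top B\big(mV-\sum_{j<m}(m-j)Y_j\big)$ for $m\le J$, and by $\sum_tx_t^\top Bx_t$ for $m=\infty$.
> 5. Form the resulting estimates $\widehat G(\nu)$, and return $\widehat s=(\min_\nu\widehat G(\nu)+3k\delta)/n$.

**Theorem 1.** *Let $A_0\le A\le k$ and $T\le\exp(3k^{1/4})$. With probability at least $0.9$,*
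$$\operatorname{sub}(M)\ \le\ \widehat s\ \le\ A\operatorname{sub}(M)+C\left(\frac k{T\log k}+\frac1{\log A}\sqrt{\frac k{T\log k}}\right).$$

*Proof.* The claim is trivial if $T<k/\log k$, so assume otherwise.

*Bias.* Both $M$ and $I-M$ are positive semidefinite, so pointwise inequalities between functions carry over to their traces against these matrices. By Lemmas 3.5 and 3.1, every grid point satisfies
$$G(\nu)\ge n\operatorname{gap}\big((\nu+2\delta)/n\big)-2k\delta\ge n\operatorname{sub}(M)-2k\delta .$$
For the grid point with $\nu\le n\lambda_k<\nu+\delta$, the same lemmas give
$$G(\nu)\le An\operatorname{gap}(\lambda_k)+Ck\delta+\frac{Cn}{La^2\delta}\le An\operatorname{sub}(M)+Ck\delta,$$
where we used $\delta^2\ge n/(kLa^2)$. Since $k\delta/n$ has the order of the additive error in the theorem, it remains to show that $|\widehat G(\nu)-G(\nu)|\le k\delta$ on the whole grid.

*Sampling error.* With probability at least $0.99$, $|N-n|\le10\sqrt n\le n$. Condition on such an $N$. By Lemma 3.2, inserting or deleting a sample changes each $W=\operatorname{tr}BH_m$ by at most $\kappa=\pi\log(eJ)$. This also holds for $m=\infty$. Hence
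$$|\mathbb E[W\mid N]-\mathbb EW|\le\kappa(|N-n|+\sqrt n).$$
Replacing a sample changes $W$ by at most $2\kappa$. By McDiarmid's inequality and a union bound, with probability at least $0.99$ all $2(J+1)$ of these statistics are within $C\sqrt n\log^{3/2}J$ of their means (3.4).

*Sketching error.* The algorithm maintains $Y_j=U_jV$, so for finite $m$ it computes $\frac1R\operatorname{tr}V^\top BH_mV$. Inserting the samples one at a time shows that $\|H_m\|_*\le N\kappa$. Therefore
$$\|BH_m\|_F^2\le\|H_m\|\,\|H_m\|_*\le2JN\kappa .$$
For $t\ge1$, a Gaussian quadratic form deviates from its mean by more than $Ct$ times the Frobenius norm of its matrix with probability at most $2e^{-t}$. Take $t=C\log J$. With probability at least $0.99$, all the sketching errors are then at most
$$C\sqrt{Jn/R}\,\log^{3/2}J\le Ck^{1/20}\sqrt n\log^{3/2}J .$$

Since $\log J\le Ck^{1/4}$, we conclude that
$$|\widehat G(\nu)-G(\nu)|\le Ck^{1/10}\sqrt n\log^{3/2}J\le Ck^{19/40}\sqrt n\le\sqrt{kn}/L^{3/2}\le k\delta .\qquad∎$$

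### 3.4 Runtime and memory

Algorithm 1 makes one pass and computes no eigendecomposition. Each sample costs $O(dJR)$ operations and one evaluation of $x^\top Mx$, where $J=O(T/k+\log k\log T)$. The coefficients in step 5 depend only on $k$, $T$ and $A$, and can be precomputed.

If $T\le k^{3/2}$, then $JR=O(k^{9/10})$. For a rank-$k$ candidate in factored form, the cost is then $O(dk)$ memory and $O(dk)$ operations per sample. This is the order of the cost of evaluating the candidate on a validation set. The range $T\le k^{3/2}$ covers all the tests below with $\epsilon\ge k^{-1/4}$.

## 4 The Sample Complexity of Checking

We now show that Theorem 1 is sharp for every slack. The hard instances are orthogonal distributions, supported on the standard basis, of the kind that Arora et al. used to stress MSG.

**Theorem 2.** *Let $e^{-k^{1/4}}\le\epsilon\le c$ and $0\le\epsilon_0\le c\epsilon$. Then*
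$$T^*(k,\epsilon_0,\epsilon)\ \asymp\ \frac k{\epsilon\log k}+\frac k{\epsilon^2\,\log k\,\big(\log\min\{k,\epsilon/\epsilon_0\}\big)^2},$$
*where $\epsilon/0=\infty$. The lower bound holds for all $0<\epsilon\le c$, with $d=2k$ and $M$ a coordinate projection.*

In particular, a tolerance of $\epsilon_0=\epsilon/k^{0.01}$ costs only a constant factor more than no tolerance at all.

For the lower bound we redefine $L=\lceil4\log k\rceil$, and put $\Delta=(L+\sqrt{\nu L})/100$ for $\nu>0$. We need two priors that have the same moments but fall short of $\nu$ by very different amounts.

**Lemma 4.1.** *Suppose that either*

- *(i) $\delta=\Delta/L^2\le\nu$ and $\gamma=0$; or*
- *(ii) $1\le a\le L$, $\nu\ge a^2/L$ and $\gamma=e^{-a}$.*

*Then there are nonnegative random variables $W_0,W_1\in[\nu-\Delta,\nu+\Delta]$ with equal moments up to order $L$, such that*
$$\mathbb E(\nu-W_0)_+\le C\gamma\delta,\qquad\Pr[W_1=\nu-\delta]\ge c,\qquad\mathbb EW_1\le C\nu .$$
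*In case (ii), this holds for some $\delta\le\nu$ with $\delta\asymp a^{-1}\sqrt{\nu/L}$.*

*Proof.* In Appendix B. ∎

*Proof of Theorem 2.* For the upper bound, apply Theorem 1 with $A=\min\{k,\epsilon/(2\epsilon_0)\}$, and accept if $\widehat s<\epsilon$.

For the lower bound, fix $\nu\ge c/L$ as in Lemma 4.1 and put $n=k\nu$. Under hypothesis $r\in\{0,1\}$, draw $\theta_1,\dots,\theta_k$ as independent copies of $W_r$, and set $\theta_{k+1}=\dots=\theta_{2k}=\nu$. Let $\mathcal D$ give the basis vector $e_i$ probability $\theta_i/\Lambda$, where $\Lambda=\sum_i\theta_i\ge n$. If $M$ projects onto the first $k$ coordinates, then
$$\operatorname{sub}(M)=\frac1\Lambda\sum_{i\le k}(\nu-\theta_i)_+ .$$
By Markov's and Chebyshev's inequalities, with probability at least $0.98$,
$$\operatorname{sub}(M)\le C\gamma\,\delta/\nu\ \text{ under } r=0,\qquad\operatorname{sub}(M)\ge c\,\delta/\nu\ \text{ under } r=1. \tag{4.1}$$

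Suppose that we observe independent counts $\operatorname{Poi}(\theta_i)$. Listing the corresponding vectors in random order gives $\operatorname{Poi}(\Lambda)$ i.i.d. samples from $\mathcal D$. With probability at least $0.99$, there are at least $n/2$ of them.

Let $\pi_r$ be the law of $\operatorname{Poi}(W_r)$, let $P_u$ be the law of $\operatorname{Poi}(u)$, and put $b=\nu+\Delta$. The identity $\sum_jP_u(j)P_v(j)/P_b(j)=e^{(u-b)(v-b)/b}$ gives
$$\sum_j\frac{(\pi_0(j)-\pi_1(j))^2}{P_b(j)}=\sum_{i>L}\frac{\big(\mathbb E(W_0-b)^i-\mathbb E(W_1-b)^i\big)^2}{i!\,b^i}\le4\sum_{i>L}\Big(\frac{4e\Delta^2}{bL}\Big)^i .$$
Since $\Delta^2/b\le L/50$, this is at most $\frac43\,4^{-L}$. By Cauchy–Schwarz, the total variation distance between $\pi_0$ and $\pi_1$ is at most $2^{-L}$. The distance between the two laws of the whole count vector is then at most $k2^{-L}\le0.01$. Consequently,
$$T^*>k\nu/2\quad\text{whenever}\quad C\gamma\,\delta/\nu\le\epsilon_0\ \text{ and }\ c\,\delta/\nu\ge\epsilon, \tag{4.2}$$
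where the constants are those of (4.1).

First use case (i), with $\nu=c_2\big(\frac1{\epsilon L}+\frac1{\epsilon^2L^3}\big)$. Here
$$\frac\delta\nu=\frac1{100}\Big(\frac1{\nu L}+\frac1{\sqrt{\nu L^3}}\Big).$$
For small $c_2$ we have $c\delta/\nu\ge\epsilon$, and for $\epsilon$ below an absolute constant we have $\delta\le\nu$. So (4.2) gives
$$T^*\ge c\Big(\frac k{\epsilon L}+\frac k{\epsilon^2L^3}\Big). \tag{4.3}$$

Next let $a=\log(C_3\epsilon/\epsilon_0)$ and $\nu=c_3/(\epsilon^2La^2)$. If $a>L$, then (4.3) is already the claimed bound. Otherwise $a\asymp\log\min\{k,\epsilon/\epsilon_0\}$. If in addition $\nu<a^2/L$, then $\epsilon a^2>\sqrt{c_3}$, and the first term of (4.3) suffices.

In the remaining situation case (ii) applies, and $\delta/\nu\asymp\epsilon/\sqrt{c_3}$. Choosing first $c_3$ small and then $C_3$ large satisfies both conditions in (4.2). Hence $T^*\ge ck/(\epsilon^2La^2)$, which together with (4.3) proves the theorem. ∎

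## 5 Conclusions

We determined the sample complexity of checking a solution to stochastic PCA, together with its dependence on the tolerance. Checking is cheaper than solving by a factor between $\log k$ and $\log^3k$, and orthogonal distributions are the hardest case up to constants. The optimal rate is attained by a one-pass estimate of the duality gap, which applies to any feasible point of the MSG relaxation.

The upper bound has two limitations. It assumes bounded samples, and we do not know whether the same rates hold under a fourth-moment condition alone. It also assumes $\epsilon\ge e^{-k^{1/4}}$. Below that level, our lower bound and the elementary $O(k/\epsilon^2)$ bound differ by a factor of $O((\log\log(1/\epsilon))^3)$. We have not optimized the constants or run experiments.

## References

- M. Aliakbarpour, T. Gouleakis, J. Peebles, R. Rubinfeld and A. Yodpinyanee. Towards testing monotonicity of distributions over general posets. *COLT*, 2019.
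- R. Arora, A. Cotter and N. Srebro. Stochastic optimization of PCA with capped MSG. *NIPS*, 2013. arXiv:1307.1674.
- G. Blanchard, A. Carpentier and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 2018.
- G. Buzaglo, D. Garber, E. Hazan and O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.
- C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
- S. Goldwasser, G. Rothblum, J. Shafer and A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.
- M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation*, 1989.
- J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
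- A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 2002.
- V. Koltchinskii. Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321, 2024.
- W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 2017.
- G. Lan, A. Nemirovski and A. Shapiro. Validation analysis of mirror descent stochastic approximation method. *Mathematical Programming*, 2012.
- W.-K. Mak, D. Morton and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 1999.
- M. Overton and R. Womersley. Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices. *Mathematical Programming*, 1993.
- G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.
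- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## A Proof of Lemma 3.4

Put $s_0=\nu/L$ and $m=\lceil s_0\rceil$. Let $g(s)=s^{m-1}e^{-s}/(m-1)!$ be the Gamma density, and let $\bar g(s)=\int_s^\infty g$. Then $\beta_\nu(\theta)=\bar g(\theta/L)$.

By Stirling's formula, $g\le C/\sqrt m$ everywhere, and $g\ge c/\sqrt m$ on $\{s>0:|s-s_0|\le\sqrt m/2\}$. With $y_0=\bar g(s_0)$, it follows that
$$y_0\ge c,\qquad1-y_0\asymp\min(1,s_0),\qquad|\bar g(s)-y_0|\ge c\min\Big(1,\frac{|s-s_0|}{\sqrt m}\Big). \tag{A.1}$$

Let $\phi_1$ be the smallest angle that is at least $\arccos y_0$ and satisfies $\cos\ell\phi_1=0$. Then $\phi_1\asymp\sqrt{1-y_0}+1/\ell$. For $\ell\ge\ell_0$, the number $\rho=\cos\phi_1/y_0$ lies in $[1/2,1]$. Put $\eta=\phi_1/\ell$. By (A.1) and $L=8a\ell$,
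$$L\sqrt m\,\eta\asymp\frac{\sqrt{L\nu}}\ell+\frac L{\ell^2}\asymp w .$$

The function $K(y)=\mathcal T_\ell(\rho y)/(y-y_0)$ is a polynomial of degree $\ell-1$. For $y\in[0,1]$, write $\rho y=\cos\phi$ with $\phi\in[0,\pi/2]$. Then
$$|\mathcal T_\ell(\rho y)|=|\sin\ell(\phi-\phi_1)|,\qquad|y-y_0|\asymp(\phi+\phi_1)|\phi-\phi_1| .$$
Hence $|K(y)|\le\min\{C/\eta,1/|y-y_0|\}$ on $[0,1]$, and $|K(y)|\ge c/\eta$ when $|y-y_0|\le c\eta$. So $\int_0^1K^4\asymp\eta^{-3}$, and the probability density $p=K^4/\int_0^1K^4$ on $[0,1]$ satisfies
$$p(y)\le C\min\Big\{\frac1\eta,\frac{\eta^3}{(y-y_0)^4}\Big\},\qquad p(y)\ge\frac c\eta\ \text{ if }|y-y_0|\le c\eta .$$

Let $Y$ have density $p$, and set $Z=L\,\bar g^{-1}(Y)$. Then $\Pr[Z>\theta]=\int_0^{\beta_\nu(\theta)}p$, which proves the first claim. The density of $Z$ at $Ls$ is $p(\bar g(s))g(s)/L$, so the bounds on $p$ and $g$ prove the second.

For the third claim, split the expectation according to whether $|s-s_0|\le\sqrt m$. By (A.1),
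$$\mathbb E(Z/L-s_0)^2\le Cm\int_0^1(y-y_0)^2p(y)\,dy+C\eta^3\int_0^\infty(s-s_0)^2g(s)\,ds\le Cm\eta^2 .\qquad∎$$

## B Proof of Lemma 4.1

We first bound how quickly a function that is small on one side of a point can grow on the other side.

**Lemma B.1.** *Let $a\ge1$, and let $F$ be entire with $F(z)e^{-|\operatorname{Im}z|}$ bounded.*

1. *If $|F(x)|\le S(1+a|x|)^2$ on $\mathbb R$, then $|F(z)|\le2Se^{|\operatorname{Im}z|}(1+a|z|)^2$ on $\mathbb C$.*
2. *If this hypothesis holds with $S=e^a$, and also $|F(x)|\le(1+ax)^2$ on $[0,a]$, then $|F(-1/a)|\le C$.*

*Proof.* The function $F(z)e^{iz}/(1-iaz)^2$ is bounded and analytic in the upper half-plane, and has modulus at most $2S$ on $\mathbb R$. By the Phragmén–Lindelöf principle the same bound holds in the half-plane. The lower half-plane is symmetric. This proves part 1.

In part 2, it follows that $|F(z)|\le e^{6a}$ for $|z|\le a$. Consider $F(\zeta^2)/(1-i\sqrt a\,\zeta)^4$ on the upper half-disc of radius $\sqrt a$. Its modulus is at most $1$ on the diameter, and at most $e^{6a}$ on the arc. The harmonic measure of the arc, seen from $i/\sqrt a$, is $\frac4\pi\arctan\frac1a\le\frac4{\pi a}$. The two-constants theorem gives $|F(-1/a)|\le16e^{24/\pi}$. ∎

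*Proof of Lemma 4.1.* In each case we specify an interval $\mathcal I$ and a continuous weight $\omega\ge1$, and show that every polynomial $p$ of degree at most $L$ satisfies
$$|p(\nu-\delta)|\le C\max_{\mathcal I}|p|/\omega . \tag{B.1}$$
By scaling, we may assume $|p|\le\omega$ on $\mathcal I$.

*Case (i).* Take $\mathcal I=[\nu,\nu+\Delta]$ and $\omega(\theta)=1+(\theta-\nu)/\delta$. The function
$$F(x)=p\big(\nu+\tfrac\Delta2(1-\cos(x/L))\big)$$
satisfies $|F(x)|\le1+x^2/4$ on $\mathbb R$. Moreover $p(\nu-\delta)=F(iy)$ for some $0<y\le2$. Part 1 of Lemma B.1, with $a=S=1$, gives (B.1).

*Case (ii).* Take $\mathcal I=[(\nu-\Delta)_+,\nu+\Delta]$, of length $D\in[\Delta,2\Delta]$. Parametrize it by
$$\theta(\phi)=(\nu-\Delta)_++\tfrac D2(1-\cos\phi),$$
and define $\phi_0\in(0,\pi/2]$ by $\theta(\phi_0)=\nu$.

If $\nu\ge\Delta$, then $\phi_0=\pi/2$ and $D\asymp\sqrt{\nu L}$. If $\nu<\Delta$, then $\nu\le L$ and $L/100\le D\le L/25$. In that case $\phi_0\asymp\sqrt{\nu/L}$ and $\phi_0\ge2\sqrt{\nu/D}\ge10a/L$. Either way, $D\phi_0\asymp\sqrt{\nu L}$, and $h=1/(La)$ is at most $\phi_0/2$. Define
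$$\delta=\nu-\theta(\phi_0-h)\asymp D\phi_0h\asymp\frac1a\sqrt{\frac\nu L},\qquad\omega(\theta)=1+\frac{(\theta-\nu)_++e^a(\nu-\theta)_+}\delta .$$

For real $x$,
$$|\theta(\phi_0+x/L)-\nu|\le D\,\frac{|x|}L\Big(\phi_0+\frac{|x|}L\Big)\le C\delta\,a|x|\,(1+a|x|).$$
For $0\le x\le a$ we have $\phi_0+x/L\le\pi$, and so $\theta(\phi_0+x/L)\ge\nu$. Thus $F(x)=p(\theta(\phi_0+x/L))/C$ satisfies the hypotheses of part 2 of Lemma B.1. Since $F(-1/a)=p(\nu-\delta)/C$, this gives (B.1).

*The priors.* By (B.1) and the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $\mathcal I$ such that
$$\int\omega\,d|\sigma|\le C,\qquad\int p\,d\sigma=p(\nu-\delta)\quad\text{whenever }\deg p\le L .$$
Taking $p=1$ shows that $\sigma_+(\mathcal I)=1+\sigma_-(\mathcal I)\in[1,C]$. Let $W_0$ have law proportional to $\sigma_+$. Let $W_1$ have law proportional to the sum of $\sigma_-$ and a unit atom at $\nu-\delta$.

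Their moments agree up to order $L$, and $\Pr[W_1=\nu-\delta]\ge1/C$. The bound on $\int\omega\,d|\sigma|$ gives $\mathbb E(\nu-W_0)_+\le C\gamma\delta$ and $\mathbb E(W_0-\nu)_+\le C\delta$. Finally, $\mathbb EW_1=\mathbb EW_0\le\nu+C\delta\le C\nu$. ∎
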